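# Mixing and perfect sampling of one-dimensional hard spheres, one draw at a time

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lei and Krauth showed that event-chain Monte Carlo (ECMC) for $N$ hard spheres on a ring, with chain lengths uniform over the free length, yields a perfect sample in $\mathcal O(N^2\log N)$ events, and in $\mathcal O(N^2)$ events in its sequential version. They obtained the distance to equilibrium from the Erdős–Rényi limit theorem for the coupon collector. We give a short proof that quotes no theorem. It keeps their observation that a chain resamples a single particle, and replaces the limit theorem by one remark: exchanging a random choice of particle for $N$ independent coin tosses changes the probability that all particles get chosen by at most $1/N^2$. The total variation distance after $n$ chains is therefore that of independent particles, up to $n/N^2$, for every $N$ and every initial configuration.

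## Mixing times, stopping rules, coupons

A Markov-chain Monte Carlo algorithm samples its target distribution $\pi$ only approximately after a fixed number $n$ of steps. If $\pi^{(n)}$ is the distribution reached, the error is the total variation distance (TVD)

$$
D(n)=\sup_{\mathcal A}\,\bigl|\pi^{(n)}(\mathcal A)-\pi(\mathcal A)\bigr| . \tag{1}
$$

The mixing time $n_{\rm mix}(\epsilon)$ is the first $n$ with $D(n)\le\epsilon$ for all initial configurations. Some algorithms also have a stopping rule: a random time $T$, recognizable during the run, at which the configuration is distributed exactly as $\pi$ and is independent of $T$. This configuration is a perfect sample [1,2].

ECMC [3,4] is an irreversible algorithm in which the motion passes from one particle to the next at each collision, or "event". For hard spheres on a ring, the reversible heat-bath algorithm needs between order $N^3$ and order $N^3\log N$ steps [5]. Kapfer and Krauth [6] conjectured that ECMC needs only $\mathcal O(N^2\log N)$ events. Lei and Krauth [7] proved this for a uniform distribution of chain lengths, and theirs is the simplest proof that we know. They construct ECMC as the continuum limit of a Metropolis algorithm with label swaps, observe that a chain resamples one particle, and so arrive at the coupon collector. For the TVD they then quote the limit theorem of Erdős and Rényi [8].

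That theorem carries the analytic work. Its usual proofs pass to the limit in an inclusion–exclusion series [8,9], compute the characteristic function of a sum of waiting times [10], make the number of draws Poissonian and then undo this change [11], or use Stein's method [12]. Its rate of convergence, $\log N/N$, was established by Csörgő [13] and is optimal [14].

Here we prove the result of [7] without any of these tools. The reduction to coupons is that of Lei and Krauth, carried out directly on the event chains. The simplification is in the second half, where a table of six probabilities takes the place of the limit theorem. Exchanging random inputs one at a time is Lindeberg's idea [15], and Le Cam [16] used a similar telescoping for Poisson approximation. The lower bound in eq. (3) below is also a known consequence of negative dependence [17]. We know of no earlier appearance of the two-sided argument, although one so short may be folklore.

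## Hard spheres on a ring, event chains, tags

Consider $N\ge2$ spheres of diameter $d$ on a ring of length $L$, and take $L_{\rm free}=L-Nd>0$ as the unit of length. Number the centers $X_j$ in order, with $X_{j+N}=X_j+L$, and follow them continuously in time. The positions $X_j-jd$, taken modulo 1, are $N$ points on a ring of length 1. The gaps between these points are the free spaces between the spheres [18].

In hard-sphere equilibrium, the gaps are uniformly distributed subject to having sum 1. The same holds for $N$ independent uniform points, because in both cases the gaps are linear functions of the ordered positions. As in [7], we therefore work with the unlabeled point configuration, and $\pi$ is the distribution of $N$ independent uniform points. It describes the spheres up to relabeling and rotation.

An event chain is specified by a starting sphere and a length $\ell$. The sphere advances until it touches its neighbor. At this event it stops and the neighbor advances in its place, and so on until the displacements add up to $\ell$. A negative $\ell$ means backward motion. The lengths of successive chains are independent, with

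$$
\ell\sim{\rm unif}(c,c+1) \tag{2}
$$

for a fixed real $c$. We set $C=\lceil\max(|c|,|c+1|)\rceil$, so that $C=1$ in the basic case $c=0$.

We attach tags $1,\dots,N$ to the points and exchange the two tags involved in each event. These are the swaps of [7], a device familiar from hard-rod dynamics [19]. In *random* ECMC, each chain starts from a uniformly chosen sphere, and the tags are only bookkeeping. In *sequential* ECMC, the chains start from the spheres that carry tags $1,2,\dots,N$ in turn.

With $q=1-1/N$ and $H_N=1+\frac12+\dots+\frac1N$, we prove the following for every initial configuration.

**(a)** The TVD of random ECMC after $n$ chains satisfies

$$
0\;\le\; D(n)-\bigl[1-(1-q^n)^N\bigr]\;\le\;\frac{n}{N^2}. \tag{3}
$$

In particular, for $n=N\log N+sN$ with $s$ bounded,

$$
D(n)=1-\exp(-e^{-s})+\mathcal O\!\left(\frac{\log N}{N}\right). \tag{4}
$$

**(b)** Random ECMC has a stopping rule that gives a perfect sample after $NH_N$ chains on average. The mean number of events is at most $CN(N-1)H_N=\mathcal O(N^2\log N)$.

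**(c)** Sequential ECMC gives a perfect sample after $N$ chains, with at most $CN(N-1)$ events.

These are the results of [7], whose eq. (8) is our eq. (4) without the error term.

## From event chains to independent particles

At an event the two points coincide, so exchanging their tags displaces neither tag. Throughout a chain, then, one tag moves and passes through the others, which stay at rest. A chain started at tag $i$ simply performs $x_i\to x_i+\ell$ modulo 1. The moving tag meets each other tag at most once per turn of the ring, so a chain has at most $C(N-1)$ events.

Let $i_k$ be the tag that is "drawn" by the $k$th chain, and let $\ell_k$ be the length of that chain. After $n$ chains,

$$
x_i=x_i^{(0)}+\sum_{k\le n:\ i_k=i}\ell_k \pmod 1 . \tag{5}
$$

In random ECMC, a uniformly chosen sphere carries a uniformly chosen tag, whatever the past. The $i_k$ are thus independent, uniform, and independent of the lengths.

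Now fix the sequence $(i_k)$. The sums in eq. (5) involve disjoint sets of independent lengths, and each length is uniform modulo 1. Hence:

> (∗) Given the sequence of draws, the tags drawn so far are at independent uniform positions. The others are at their initial positions.

Let $T$ be the number of chains after which every tag has been drawn. By (∗), the configuration after $n$ chains has distribution $\pi$ conditionally on $T\le n$, so $D(n)\le P(T>n)$. On $T>n$, it belongs to the set $\mathcal A$ of configurations with a point at one of the initial positions, and $\pi(\mathcal A)=0$. Taking this set in eq. (1) gives the opposite inequality, so

$$
D(n)=P(T>n). \tag{6}
$$

To evaluate this probability, we compare two ways of drawing a set of tags. An *ordinary draw* consists of one uniform tag. A *coin draw* contains each tag independently with probability $1/N$. Let $h_m$ be the probability that $m$ coin draws and $n-m$ ordinary draws, all independent, together contain every tag. Then $h_0=P(T\le n)$. Under coin draws the tags are independent, so $h_n=(1-q^n)^N$.

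The experiments that define $h_m$ and $h_{m+1}$ have $n-1$ draws in common. Fix these, and let $r$ be the number of tags that they miss. The remaining draw contains all $r$ missing tags with the following probability:

| | $r=0$ | $r=1$ | $r\ge2$ |
|---|:-:|:-:|:-:|
| ordinary draw | $1$ | $1/N$ | $0$ |
| coin draw | $1$ | $1/N$ | $1/N^{r}$ |

Averaging over the common draws gives

$$
0\le h_{m+1}-h_m\le \frac1{N^2}. \tag{7}
$$

The sum of eq. (7) over $m=0,\dots,n-1$, together with eq. (6), is eq. (3).

For $n=N\log N+sN$, the expansion $\log q=-1/N+\mathcal O(N^{-2})$ gives $Nq^n=e^{-s}+\mathcal O(\log N/N)$. Therefore $N\log(1-q^n)=-e^{-s}+\mathcal O(\log N/N)$, and eq. (4) follows. This proves (a). Since $D(n)$ is nonincreasing and the limit in eq. (4) has nonzero slope, we also obtain, for fixed $0<\epsilon<1$,

$$
n_{\rm mix}(\epsilon)=N\log N-N\log\log\frac1{1-\epsilon}+\mathcal O(\log N). \tag{8}
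$$

The stopping rule is to halt after $T$ chains. As $T$ depends only on the draws, (∗) shows that the final configuration has distribution $\pi$ and is independent of $T$. While $r$ tags are missing, the wait for a new one has mean $N/r$, so $\langle T\rangle=NH_N$. The run has at most $C(N-1)T$ events, which proves (b).

## Sequential ECMC, event counts, rotations

In sequential ECMC, $i_k=k$ for $k\le N$. Statement (∗) applies to this fixed sequence, and every tag has been drawn after $N$ chains. These contain at most $CN(N-1)$ events, which proves (c) and completes the proof. We add two refinements for random ECMC.

First, for $c=0$ the mean number of events can be found exactly. Let $u_{ij}$ be the forward distance from tag $i$ to tag $j$. Then $u_{ij}+u_{ji}=1$, where coinciding points are ordered like their spheres. A chain started at $i$ meets $j$ with probability $1-u_{ij}$. From any configuration, a chain therefore has on average

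$$
\frac1N\sum_{i\ne j}(1-u_{ij})=\frac{N-1}{2} \tag{9}
$$

events. Whether the $k$th chain is run depends only on the earlier chains. A perfect sample thus costs $\binom N2H_N$ events on average, and the order in (b) is attained.

Second, eq. (6) concerns positions on the ring of points. If only the gaps are observed, configurations that differ by a rotation are identified, and the TVD becomes smaller. Let $K_n$ be the number of tags not drawn after $n$ chains. If $K_n\le1$, the gaps are in equilibrium by (∗), since one point may be fixed by a rotation. If $K_n\ge2$, some pair of points is separated by one of the finitely many initial distances, which has probability zero in equilibrium. The TVD for the gaps is thus exactly $P(K_n\ge2)$.

The same exchange of draws evaluates it. The remaining draw leaves at most one of $r$ tags missing with probability 1 for $r\le1$, for either kind of draw. For $r=2$, the ordinary and the coin draw give $2/N$ and $2/N-1/N^2$. For $r\ge3$, they give $0$ and at most $rN^{1-r}\le3/N^2$. Hence

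$$
\Bigl|P(K_n\ge2)-\bigl[1-(1-q^n)^N-Nq^n(1-q^n)^{N-1}\bigr]\Bigr|\le\frac{3n}{N^2}. \tag{10}
$$

For $n=N\log N+sN$, the TVD for the gaps tends to $1-(1+e^{-s})\exp(-e^{-s})$, which is the known limit for collecting all coupons but one [10]. The mixing time is again $N\log N+\mathcal O(N)$ chains.

## Conclusions

The theorem of Lei and Krauth follows from two facts: a chain translates one tag, and one draw can be exchanged for independent coins at a cost of at most $1/N^2$. The first fact is theirs. It already gives the $\mathcal O(N^2\log N)$ and $\mathcal O(N^2)$ event bounds, and we have shortened that part only by dispensing with the discrete algorithm, its balance condition and its continuum limit. The second fact replaces the Erdős–Rényi theorem. It involves no series, transform or Poisson process, it holds at finite $N$, and it gives the limiting TVD with an error of the optimal order.

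The argument relies on a chain being an exact translation. It does not address the discretized lifted Metropolis algorithm, for which $\mathcal O(N^2\log N)$ mixing was conjectured in [6,7].
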